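# Error estimates for the discretization of convex control problems whose state constraints may have empty interior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error of the implicit Euler method for convex control problems with stable, time-invariant linear dynamics and zero initial state. The cost is strongly convex in the control, and the constraint sets are fixed, closed, convex and contain the origin. For time-independent costs, the Slater constant enters the error only through its logarithm, and it can be replaced by a constant that requires no interior points. If this constant is positive, the controls converge with order $(\tau|\ln\tau|)^{1/4}$. A transport equation shows that the exponent is optimal. For symmetric parabolic equations with a regular tracking functional, we obtain the order $\tau^{1/2}$ if the state constraint is invariant under the free flow, satisfies a smoothing condition and is initially inactive. For Neumann boundary control on a smooth domain of any dimension, with a regular target and constant state bounds $y_a<0<y_b$ imposed up to the boundary, this gives the fully discrete estimate $O(\tau^{1/2}+h^{1/2}|\ln h|^{3/2})$.

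## 1 Introduction

This paper is concerned with the problem

$$(P)\qquad \operatorname{Min}\int_0^T \ell(y,u)\,dt,\qquad \ell(y,u)=\Theta(y)+\psi(u),$$

subject to

$$y'+Ay=Bu\quad\text{in } ]0,T[,\qquad y(0)=0, \tag{1.1}$$

$$u(t)\in K\quad\text{a.e. in }[0,T], \tag{1.2}$$

$$y(t)\in C\quad\text{in }[0,T]. \tag{1.3}$$

Here $U,H$ are real Hilbert spaces, $-A$ generates a $C_0$-semigroup on $H$, and $B$ is given by a bounded operator $B^*:D(A^*)\to U$. The state equation means

$$\frac{d}{dt}(y,\varphi)_H+(y,A^*\varphi)_H=(u,B^*\varphi)_U\qquad\forall\varphi\in D(A^*).$$

We assume that every initial value in $H$ and every square integrable control produce a solution, necessarily unique, that is continuous in $H$ and satisfies

$$|y(t)|_H\le M\big(|y(0)|_H+|u|_{L^2(0,t;U)}\big),\qquad t\ge0. \tag{1.4}$$

The main example is the *variational case*. There $V\subset H\subset V^*$ is a Gelfand triple, $A:V\to V^*$ and $B:U\to V^*$ are bounded, and

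$$(Ay,y)_{V^*\times V}\ge\beta|y|_V^2,\qquad\beta>0. \tag{1.5}$$

The sets $K\subset U$ and $C\subset H$ are closed and convex and contain $0$. The functions $\Theta,\psi$ are convex and lower semicontinuous with values in $[0,\infty]$, and $\ell_0=\ell(0,0)$ is finite. Moreover, $\psi-\frac a2|\cdot|_U^2$ is convex for some $a>0$. Then $(P)$ has a unique optimal pair $[\bar y,\bar u]$, whose cost we denote by $\bar J$. We write $\|\cdot\|$ for the norm of $L^2(0,T;U)$ and $S_H(0,r)$ for the closed ball of radius $r$ in $H$.

Tiba and Tröltzsch [18] studied the implicit Euler–Galerkin approximation of $(P)$ in the variational case, under the Slater condition $0\in\operatorname{int}C$. Their estimate contains an adjoint error for which no order is given, and their condition excludes pointwise bounds when $H=L^2(\Omega)$. We adopt their zero data and their stability assumption. For us these are actual restrictions, since the changes of variables that produce them would make the constraints depend on time.

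Alt and Mackenroth [1] analyzed the convergence of state constrained boundary control problems. Explicit orders were obtained later for controls acting inside the domain, by Deckelnick and Hinze [6] and Gong and Hinze [9]. The order $\tau^{1/2}+h$, up to logarithms, is due to Meidner, Rannacher and Vexler [15] for an integral constraint; see [12] for the Stokes system. Christof and Vexler [4] reached the same order for pointwise constraints with fully distributed controls, and derived their optimality system without a Slater point.

The usual proof bounds the error of the state equation in a norm for which $C$ has interior points, divides by the Slater constant and takes a square root. It gives nothing if the states are unbounded in that norm. For bounded Neumann controls and pointwise constraints it gives only $\tau^{1/4}$, because the maximum norm error of the scheme is of order $\tau^{1/2}$. We avoid estimating the time discretization error of the state equation, and prove the following.

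* The error of the optimal control is at most $c\,[\tau(1+\ln\frac{T}{\tau\rho})]^{1/4}$, where $c$ does not depend on $A,B,K,C$. Here $\rho$ is the constant in condition (3.1), a weak substitute for the Slater condition (Theorem 3.1). The bound is attained for a transport equation (Proposition 3.3). An arbitrary $C$ can be treated by an enlargement that may be almost exponentially small in $1/\tau$ (Corollary 3.2).
* For symmetric parabolic tracking problems, the error is $O(\tau^{1/2})$ under the conditions (I), (S), (N) of Section 4. No interior point of $C$ and no additional regularity of $B:U\to V^*$ is required (Theorem 4.4).
* For Neumann or Robin control with a regular target and constant state bounds $y_a<0<y_b$, the order $\tau^{1/2}$ holds on Lipschitz domains of any dimension, with or without control bounds. In the Neumann case on smooth domains, finite elements add $h^{1/2}|\ln h|^{3/2}$ (Theorem 5.2). We know of no published order of convergence for this problem with constraints up to the boundary.

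The proofs rest on two averaging operations. One turns continuous trajectories into exact trajectories of the scheme, and the other acts in the opposite direction. Both preserve every convex constraint containing the origin. The first is the classical formula for powers of the resolvent [10], also called the Poisson transformation [13], and the second is its adjoint. Related ideas are the use of the explicit Euler system in constrained control [2] and the transfer of observability estimates from continuous to discrete time [8], [14]. The comparison of two solutions at different times goes back to Kuznetsov's work on conservation laws [11].

Section 2 introduces the scheme and the two averages. Sections 3 and 4 contain the abstract error estimates, and Section 5 applies them to the heat equation.

## 2 Discretization

Let $\tau=T/m$, $t_k=k\tau$ and $I_k=\,]t_{k-1},t_k]$. The discrete problem is

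$$(P_\tau)\qquad\operatorname{Min}\sum_{k=1}^m\tau\,\ell(y^k,u^k),\qquad u^k\in K,\quad y^k\in C,$$

where $y^0=0$ and

$$\Big(\frac{y^k-y^{k-1}}\tau,\varphi\Big)_H+(y^k,A^*\varphi)_H=(u^k,B^*\varphi)_U\qquad\forall\varphi\in D(A^*). \tag{2.1}$$

Equation (2.1) determines $y^k$, since $I+\tau A^*:D(A^*)\to H$ is an isomorphism. Sequences are identified with step functions on the intervals $I_k$. We denote the unique optimal pair by $[\bar y_\tau,\bar u_\tau]$ and its cost by $\bar J_\tau$.

Strong convexity gives $\frac a4|u|_U^2\le\psi(u)+\psi(0)$. Comparison with the zero pair therefore yields

$$\|\bar u\|^2,\ \|\bar u_\tau\|^2\le 8T\ell_0/a. \tag{2.2}$$

Put $e_j(x)=e^{-x}x^j/j!$ and

$$\gamma_k(t)=\frac1\tau e_{k-1}\Big(\frac t\tau\Big)\quad(t\ge0,\ k\ge1),\qquad \pi_k(t)=e_{m-k}\Big(\frac{T-t}\tau\Big)\quad(t\le T,\ 1\le k\le m).$$

The function $\gamma_k$ is the density of a sum $X_k$ of $k$ independent exponential random variables of mean $\tau$. Thus $X_k$ has mean $t_k$ and variance $\tau t_k$, and $\pi_k/\tau$ is the density of $T-X_{m-k+1}$. Unless indicated otherwise, sums run from $1$ to $m$. We set

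$$\kappa(t)=\tau\sum_k\gamma_k(t)=\mathbb P(X_m>t),\qquad w(t)=\sum_k\pi_k(t)=\kappa(T-t). \tag{2.3}$$

Both functions have values in $[0,1]$ and integral $T$.

**Proposition 2.1** *Let $[y,u]$ solve (1.1) on $[0,\infty[$, with $u\in L^2(0,\infty;U)$. Then*

$$y^k=\int_0^\infty\gamma_k\,y\,dt,\qquad u^k=\int_0^\infty\gamma_k\,u\,dt$$

*solve (2.1).*

**Proof** We have $\tau\gamma_k'=\gamma_{k-1}-\gamma_k$, with $\gamma_0=0$. Multiply the weak state equation by $\gamma_k$ and integrate by parts. The boundary terms vanish because $y(0)=0$ and $y$ is bounded. □

**Proposition 2.2** *Let $[y^k,u^k]$ solve (2.1). Then*

$$\hat y(t)=\sum_k\pi_k(t)y^k,\qquad\hat u(t)=\sum_k\pi_k(t)u^k$$

*satisfy $\hat y'+A\hat y=B\hat u$ on $]-\infty,T]$, and*

$$|\hat u|_{L^2(-\infty,T;U)}\le\|u\|,\qquad\max_k|y^k|_H\le M\|u\|. \tag{2.4}$$

*If $y^k\in C$ and $u^k\in K$ for all $k$, then $\hat y(t)\in C$ and $\hat u(t)\in K$ for all $t\le T$. With $\pi_0=1-w$ and $u^0=0$,*

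$$\ell(\hat y,\hat u)+\frac a2\sum_{k=0}^m\pi_k|u^k-\hat u|_U^2\le\sum_{k=0}^m\pi_k\,\ell(y^k,u^k). \tag{2.5}$$

**Proof** We have $\tau\pi_k'=\pi_k-\pi_{k+1}$, with $\pi_{m+1}=0$. Since $y^0=0$, summation by parts gives

$$\hat y'=\sum_k\pi_k\,\frac{y^k-y^{k-1}}\tau,$$

and the equation follows from (2.1). The first inequality in (2.4) follows from $|\hat u|_U^2\le\sum_k\pi_k|u^k|_U^2$. As $\hat y(t)\to0$ for $t\to-\infty$ and $\hat y(T)=y^m$, (1.4) gives $|y^m|_H\le M\|u\|$. The same argument applies on the horizon $t_k$. The remaining assertions hold because $[\hat y,\hat u]$ is the convex combination of the pairs $[y^k,u^k]$, $0\le k\le m$, with weights $\pi_k$. □

The weights $\pi_k$ are spread over many time steps. The next result recovers the ordinary error from an error averaged with these weights.

**Proposition 2.3** *For a step function $u=(u^k)$ and a measurable $v:\,]-\infty,T]\to U$, let*

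$$E(u,v)=\int_{-\infty}^T\sum_k\pi_k(t)\,|u^k-v(t)|_U^2\,dt.$$

*Then $\|u-v\|^2\le c\,E(u,v)$ with an absolute constant $c$.*

**Proof** Let $q_{il}=\int_0^\infty e_ie_l\,dx=\binom{i+l}{i}2^{-i-l-1}$. Then

$$e_i(x)e_l(x)=2q_{il}\,e_{i+l}(2x)=2q_{il}\sum_{r=0}^{i+l}e_r(x)e_{i+l-r}(x)\le2q_{il}\max_re_r(x).$$

For $i\le x<i+1$ the maximum equals $e_i(x)$, so $e_l(x)\le2q_{il}$. Taking $i=m-k$ and $l=m-j$, we find

$$\int_{I_k}\pi_j\,dt\le2\int_{-\infty}^T\pi_j\pi_k\,dt. \tag{2.6}$$

For $t\in I_k$ we have $w(t)\ge w(0)$, and hence

$$w(0)\,|u^k-v(t)|_U^2\le2\sum_j\pi_j(t)|u^k-u^j|_U^2+2\sum_j\pi_j(t)|u^j-v(t)|_U^2.$$

Integrate over $I_k$, sum over $k$ and apply (2.6). Since

$$\sum_{j,k}\pi_j\pi_k|u^j-u^k|_U^2\le4\sum_k\pi_k|u^k-v|_U^2,$$

we obtain $w(0)\|u-v\|^2\le18E(u,v)$. The number $w(0)=\mathbb P(X_m>T)$ is positive, depends only on $m$, and tends to $1/2$ by the central limit theorem. □

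## 3 Error estimates – General constraints

By (1.4), (2.2) and (2.4), the continuous and discrete optimal states are bounded in $H$ by $R=M(8T\ell_0/a)^{1/2}$. We assume that there are $\rho\in\,]0,1]$ and $\Lambda\ge\ell_0$ such that

$$\pm\rho\,e^{-tA}\xi\in C,\qquad\ell(\pm\rho\,e^{-tA}\xi,0)\le\Lambda\qquad\forall t\ge0,\ \forall\xi\in C\cap S_H(0,R). \tag{3.1}$$

**Remark** If $C$ contains $S_H(0,r)$ and $\Theta$ is bounded on this ball, then (3.1) holds with $\rho=\min\{1,r/(MR)\}$. But (3.1) tests only elements of $C$. It also holds, for every $B$ satisfying (1.4), if $C$ is a ball of a smaller space on which the semigroup is bounded and $\Theta$ is bounded on $C$. Controlled trajectories need not stay in that space.

**Theorem 3.1** *Under (3.1), there is an absolute constant $c$ such that*

$$a\|\bar u-\bar u_\tau\|^2+|\bar J-\bar J_\tau|\le c\,\Lambda\Big[T\tau\Big(1+\ln\frac T{\tau\rho}\Big)\Big]^{1/2}. \tag{3.2}$$

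**Proof** Put

$$\lambda=1+\ln(m/\rho),\qquad n=\lceil2\sqrt{m\lambda}\,\rceil,\qquad s=n\tau,\qquad\theta=\frac m{m+1}.$$

Then $\tau\le s\le3\sqrt{T\tau\lambda}$, so it suffices to bound the left side of (3.2) by $c\Lambda s$. If $n\ge m$, this follows from (2.2) and $0\le\bar J,\bar J_\tau\le T\ell_0$.

Let $n<m$. A Poisson variable of mean $\mu$ is at most $\mu-n$ with probability at most $e^{-n^2/(2\mu)}$. We use this for $\mu=m$ and $\mu=m+n$. Since $e^{-n^2/(4m)}\le\rho/m$, we get

$$\mathbb P(X_k>T)\le\frac\rho m\quad(k\le m-n),\qquad w(-s)\le\frac\rho m. \tag{3.3}$$

In particular,

$$\int_{-\infty}^{-s}\pi_k\,dt=\tau\,\mathbb P(X_{m-k+1}>T+s)\le\frac\tau m. \tag{3.4}$$

*a) A discrete comparison pair.* Continue $\bar u$ by zero and $\bar y$ by the free flow for $t>T$. Apply Proposition 2.1 and multiply by $\theta$. For $k\le m-n$ the resulting pair is

$$\theta\int_0^T\gamma_k\,[\bar y,\bar u]\,dt+\frac\theta\rho\int_T^\infty\gamma_k\,[\rho\bar y,0]\,dt.$$

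By (3.3), the total weight is at most $1$, and the first integral carries weight at least $1-2/m$. Assign the missing weight to $[0,0]$. By (3.1) and Jensen's inequality, the pair belongs to $C\times K$, and $\ell$ is there at most

$$\int_0^T\gamma_k\,\ell(\bar y,\bar u)\,dt+\frac{2\Lambda}m.$$

Placing $n$ zero pairs in front of these $m-n$ pairs gives an admissible pair for $(P_\tau)$. As $\kappa\le1$,

$$\bar J_\tau\le\bar J+s\ell_0+2\Lambda\tau\le\bar J+3\Lambda s. \tag{3.5}$$

*b) A continuous comparison pair.* Apply Proposition 2.2 to $[\bar y_\tau,\bar u_\tau]$. Then $\hat y(-s)=w(-s)\xi$ with $\xi\in C\cap S_H(0,R)$. On $[-s,T]$ define

$$[\tilde y,\tilde u](t)=\theta\,[\hat y,\hat u](t)+\frac{\theta w(-s)}\rho\,\big[-\rho e^{-(t+s)A}\xi,\,0\big].$$

This pair solves the state equation with $\tilde y(-s)=0$. By (3.1) and (3.3), it has values in $C\times K$, and $\ell(\tilde y,\tilde u)\le\ell(\hat y,\hat u)+\Lambda/m$. Moreover, (3.4) gives

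$$\int_{-s}^T(1-w)\,dt=s+\int_{-\infty}^{-s}w\,dt\le s+\tau.$$

Integrating (2.5) and using (3.5), we obtain

$$\int_{-s}^T\ell(\tilde y,\tilde u)\,dt+\frac a2\int_{-s}^T\sum_k\pi_k|\bar u_\tau^k-\hat u|_U^2\,dt\le\bar J_\tau+4\Lambda s\le\bar J+7\Lambda s. \tag{3.6}$$

*c) Conclusion.* Every admissible pair on $[-s,T]$ that starts from zero costs at least $\bar J$. Indeed, $\ell\ge0$, and its restriction to $[-s,T-s]$ is a translate of an admissible pair for $(P)$. Thus (3.6) gives $\bar J\le\bar J_\tau+4\Lambda s$, and its second term is at most $7\Lambda s$.

Extend $[\bar y,\bar u]$ by zero to $t<0$. Its cost on $[-s,T]$ is $\bar J+s\ell_0$. The midpoint of this pair and $[\tilde y,\tilde u]$ also costs at least $\bar J$, so strong convexity gives

$$\frac a8\,|\tilde u-\bar u|_{L^2(-s,T;U)}^2\le4\Lambda s.$$

Furthermore, $|\hat u-\tilde u|_{L^2(-s,T;U)}\le\|\bar u_\tau\|/m$. By (3.4), the times $t<-s$ contribute at most $\|\bar u_\tau\|^2/m$ to $E(\bar u_\tau,\bar u)$. With (2.2), these bounds show that $aE(\bar u_\tau,\bar u)\le c\Lambda s$. Proposition 2.3 completes the proof. □

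For an arbitrary $C$, we follow [18] and enlarge the constraint set. A superscript $\varepsilon$ indicates that $C$ is replaced by $C+S_H(0,\varepsilon)$. Put $\omega(\varepsilon)=\bar J-\bar J^\varepsilon$.

**Corollary 3.2** *Let $\Theta$ be bounded near $0$, and do not assume (3.1). Then $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, and for small $\varepsilon,\tau$,*

$$a\|\bar u-\bar u_\tau^\varepsilon\|^2\le4\,\omega(\varepsilon)+c\,\big(\tau|\ln(\varepsilon\tau)|\big)^{1/2}, \tag{3.7}$$

*with $c$ independent of $\varepsilon,\tau$. In particular, $\bar u_\tau^\varepsilon\to\bar u$ whenever $\varepsilon,\tau\to0$ and $\tau\ln\varepsilon\to0$.*

**Proof** Weak limit points of $\bar u^\varepsilon$ are admissible for $(P)$, so lower semicontinuity gives $\omega(\varepsilon)\to0$. Since $\bar u$ is admissible for the enlarged problem, $\frac a2\|\bar u-\bar u^\varepsilon\|^2\le\omega(\varepsilon)$. Apply Theorem 3.1 to that problem with $\rho=\min\{1,\varepsilon/(MR)\}$. □

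**Remark** If $\omega(\varepsilon)\le c\varepsilon^\nu$ for some $\nu>0$, the choice $\varepsilon=\tau^{1/\nu}$ gives the order $(\tau|\ln\tau|)^{1/4}$, however small $\nu$ is. Even a logarithmic bound $\omega(\varepsilon)\le c|\ln\varepsilon|^{-\nu}$ gives the algebraic order $\tau^{\nu/(4\nu+2)}$, by taking $|\ln\varepsilon|=\tau^{-1/(2\nu+1)}$.

**Remark** In the variational case, a Galerkin semidiscretization $(P_h)$ is itself a problem of the form $(P)$, with $M$ independent of $h$. Suppose that $\Theta$ is bounded near $0$ and that the discrete constraint set contains a ball about $0$ of $H$-radius $ch^N$. By inverse inequalities, this holds on quasi-uniform meshes for pointwise bounds on the state or its gradient that stay away from zero. Then (3.2) gives $\|\bar u_h-\bar u_{h,\tau}\|\le c(\tau|\ln(h\tau)|)^{1/4}$ for small $h,\tau$.

To test the estimate, take $H=L^2(0,2)$, $U=\mathbb R$, $T=2$ and

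$$y_t+y_x=0,\qquad y(t,0)=u(t).$$

Let $K=[0,1]$, $\Theta=0$, $\psi(u)=\frac12(u-1)^2$ and

$$C=\{y:\ |y|\le1\text{ a.e. in }]0,1[,\ \ |y|\le\rho\text{ a.e. in }]1,2[\,\}.$$

Then (1.4) holds with $M=1$, and (3.1) holds with this $\rho$ and $\Lambda=1/2$.

**Proposition 3.3** *In this example, let $\tau=1/n$ with $n\in\mathbb N$, and let $4\le\ln(1/\rho)\le n/2$. Every control $u$ admissible for $(P_\tau)$ satisfies*

$$\|\bar u-u\|^2\ge\tfrac18\big(\tau\ln(1/\rho)\big)^{1/2}.$$

**Proof** Since $y(t,x)=u(t-x)$ for $x<t$, we have $\bar u=\rho$ on $]0,1[$ and $\bar u=1$ on $]1,2[$. The final discrete state is the continuous function

$$y^m(x)=\sum_{j=0}^{m-1}e_j(nx)\,u^{m-j},\qquad m=2n.$$

Hence $\sum_{j=0}^{m-1}e_j(n)u^{m-j}\le\rho$.

Put $L=\ln(1/\rho)$ and $b=\lceil\frac12\sqrt{nL}\,\rceil$. Then $\sqrt n\le b\le\sqrt{nL/2}\le n/2$. For $n-b\le j<n$, Stirling's bound gives

$$e_j(n)\ge e_n(n)\prod_{i=0}^{b-1}\Big(1-\frac in\Big)\ge\frac{e^{-b^2/n}}{e\sqrt n}\ge\frac{e^{-1-L/2}}{b}.$$

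The mean of the corresponding $b$ values $u^{m-j}$ is therefore at most $e^{1-L/2}<1/2$. Their intervals lie in $]1,2]$, so $\|\bar u-u\|^2\ge b\tau/4$. □

Thus the exponent $1/4$ is optimal for a fixed problem. For $\rho\le\tau$ in the stated range, the entire right side of (3.2) is attained up to a constant factor.

## 4 Error estimates and invariant constraint sets

The loss in Theorem 3.1 comes only from the two ends of the time interval. We now remove it for a class of parabolic problems.

In this section we consider the variational case with $A$ symmetric, $\psi(0)=0$, and the tracking term $\frac12|y-y_d(t)|_H^2$, where

$$y_d\in W^{2,\infty}(0,T;H)\cap L^\infty(0,T;V). \tag{4.1}$$

In $(P_\tau)$ the target is evaluated at $t_k$. We extend $y_d$ to $\mathbb R$ with the same regularity. Note that $\psi(u)\ge\frac a2|u|_U^2$, because $0$ minimizes $\psi$. We use three conditions.

**(I)** *Invariance:* $e^{-tA}C\subset C$ for all $t\ge0$.

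**(S)** *Smoothing:* for every $t>0$ there is $r>0$ with $e^{-tA}S_H(0,r)\subset C$.

**(N)** *No initial activity:* for some $t_*\in\,]0,T[$, the pair $[\bar y,\bar u]$ remains optimal when (1.3) is imposed only on $[t_*,T]$.

Condition (N) is automatic if no $K$-valued control can drive the state out of $C$ before some positive time. Nothing is assumed about the active set after that time.

In the proofs we drop the term $\frac12|y_d|_H^2$ and write

$$\ell(t,y,u)=\tfrac12|y|_H^2-(y_d(t),y)_H+\psi(u).$$

This changes $\bar J-\bar J_\tau$ by $O(\tau)$ and gives $\ell(t,0,0)=0$. Comparison with the zero pair and (2.4) show that $\|\bar u_\tau\|$ and $\max_k|\bar y_\tau^k|_H$ are bounded. Constants may now depend on the data, but not on $\tau$.

**Proposition 4.1** (Upper estimate) *If (I) holds, then $\bar J_\tau\le\bar J+c\tau$.*

**Proof** Continue $\bar u$ by zero for $t>T$. By (I), the corresponding state stays in $C$. Hence the averages in Proposition 2.1 are admissible, and Jensen's inequality gives

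$$\bar J_\tau\le\int_0^\infty\kappa\,\ell(t,\bar y,\bar u)\,dt-\int_0^\infty\tau\sum_k\gamma_k(t)\big(y_d(t_k)-y_d(t),\bar y(t)\big)_H\,dt. \tag{4.2}$$

From $t\gamma_k=t_k\gamma_{k+1}$ we get

$$\tau\sum_k(t_k-t)\gamma_k=\tau\kappa-\tau T\gamma_{m+1}.$$

This function has $L^1$-norm at most $2T\tau$. Also $\tau\sum_k\int(t_k-t)^2\gamma_k\,dt\le T^2\tau$. Since $\bar y$ is bounded in $H$, Taylor expansion of $y_d$ about $t$ shows that the last term of (4.2) is $O(\tau)$.

It remains to replace $\kappa$ by $\mathbf 1_{[0,T]}$. Define

$$W(t)=\int_0^t(\mathbf 1_{[0,T]}-\kappa)\,dr=\begin{cases}\mathbb E(t-X_m)^+,&t\le T,\\ \mathbb E(X_m-t)^+,&t\ge T.\end{cases}$$

Then $W\ge0$ and $\int_0^\infty W\,dt=T\tau/2$. The Cauchy–Schwarz inequality gives

$$W(t)\le\big(T\tau\,(1-\kappa(t))\big)^{1/2},\qquad t\le T. \tag{4.3}$$

By (1.5) and (4.1), the function $\vartheta=\frac12|\bar y|_H^2-(y_d,\bar y)_H$ satisfies

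$$\vartheta'=(B\bar u-A\bar y,\bar y-y_d)_{V^*\times V}-(y_d',\bar y)_H\le c\,(1+|\bar u|_U^2).$$

An integration by parts now yields

$$\begin{aligned}\int_0^\infty\kappa\,\ell(t,\bar y,\bar u)\,dt-\bar J&=\int_0^\infty W\vartheta'\,dt-\int_0^T(1-\kappa)\psi(\bar u)\,dt\\&\le c\tau+\int_0^T\Big(cW-\frac a2(1-\kappa)\Big)|\bar u|_U^2\,dt.\end{aligned}$$

By (4.3) and Young's inequality, the factor in parentheses is at most a constant times $\tau$. □

For the lower estimate we need an adjoint state, but only before the constraint becomes active. Put $t'=t_*/2$ and extend $\bar y$ by zero to $t<0$. For $z\in U$, let $\mathsf u(z)$ be the minimizer and $\mathsf h(z)$ the minimum of $\psi(u)+(z,u)_U$ over $K$. The map $\mathsf u$ is Lipschitz, $\mathsf h$ is Lipschitz on bounded sets, and $|\mathsf h(z)|\le|z|_U^2/(2a)$.

**Proposition 4.2** *Assume (I), (S), (N). There is $q\in H$ with the following properties.*

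*a) Every solution $[y,u]$ of the state equation on $[t',T]$ with values in $C\times K$ satisfies*

$$\int_{t'}^T\{\ell(t,y,u)-\ell(t,\bar y,\bar u)\}\,dt\ge(q,y(t')-\bar y(t'))_H+\frac a2\int_{t'}^T|u-\bar u|_U^2\,dt. \tag{4.4}$$

*b) Let $g=\bar y-y_d$, and let $p$ solve*

$$-p'+Ap=g\quad\text{in }]-\infty,t'[,\qquad p(t')=q.$$

*Then $\bar u=\mathsf u(B^*p)$ a.e. in $]0,t'[$. As a $V$-valued function, $p$ is bounded on $]-\infty,0]$ and Lipschitz near $0$.*

**Proof** Allow the state to jump by $\xi\in H$ at time $t'$, and impose (1.3) only on $[t_*,T]$. The optimal value $\Phi(\xi)$ is convex and bounded below, and $\Phi(0)=\bar J$ by (N). By (I) and (S), the zero control is admissible for all small $\xi$. Hence $\Phi$ is bounded above near $0$ and has a subgradient $q$ there.

It follows that $u=\bar u$, $\xi=0$ minimizes the cost minus $(q,\xi)_H$. By strong convexity, every admissible trajectory with jump $\xi$ satisfies

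$$\int_0^T\ell(t,y,u)\,dt\ge\bar J+(q,\xi)_H+\frac a2\|u-\bar u\|^2. \tag{4.5}$$

Taking $[\bar y,\bar u]$ before $t'$ gives (4.4). Taking it after $t'$ shows that $\bar u$ minimizes

$$\int_0^{t'}\ell(t,y,u)\,dt+(q,y(t'))_H$$

under the control constraint alone. The optimality condition for this problem is $\bar u=\mathsf u(B^*p)$.

The function $g$ is bounded in $H$, and the norm of $e^{-tA}:H\to V$ is at most $ct^{-1/2}e^{-t/c}$. So $p$ is bounded in $V$ on $]-\infty,0]$. Since $g$ is locally of class $W^{1,2}$ with values in $V^*$, we have, for $t<b\le t'$,

$$p'(t)=Ae^{-(b-t)A}p(b)-e^{-(b-t)A}g(b)+\int_t^be^{-(r-t)A}g'(r)\,dr. \tag{4.6}$$

The first two terms are smooth in $V$ for $t<b$. The integral operator maps $L^2(V^*)$ into $L^2(V)$. As $A$ is symmetric, it also maps $L^2(H)$ into $L^\infty(V)$.

Taking $b=t'$ shows that $p\in W^{1,2}(0,t'/2;V)$. Hence $\bar u\in W^{1,2}(0,t'/2;U)$, and on this interval

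$$\bar y'(t)=e^{-tA}B\bar u(0)+\int_0^te^{-(t-r)A}B\bar u'(r)\,dr.$$

For $f\in V^*$, the spectral theorem gives $\int_0^\infty|e^{-tA}f|_H^2\,dt=\frac12(f,A^{-1}f)_{V^*\times V}$. Therefore $g'\in L^2(-1,t'/2;H)$. Formula (4.6) with $b=t'/2$ now shows that $p'$ is bounded in $V$ near $0$. □

**Proposition 4.3** (Lower estimate) *Assume (I), (S), (N), and put $\bar u=\mathsf u(B^*p)$ for $t<0$. Then*

$$\bar J_\tau\ge\bar J+\frac a2E(\bar u_\tau,\bar u)-c\tau.$$

**Proof** Write $[y^k,u^k]$ for the discrete optimal pair, and form $[\hat y,\hat u]$ as in Proposition 2.2. Set

$$L(t)=\sum_k\pi_k(t)\,\ell(t,y^k,u^k),\qquad D(t)=\sum_k\pi_k(t)|u^k-\bar u(t)|_U^2.$$

The density $\pi_k/\tau$ has mean $t_{k-1}$ and variance at most $T\tau$. Hence $|\tau y_d(t_k)-\int\pi_ky_d\,dt|_H\le c\tau^2$, and

$$\bar J_\tau\ge\int_{-\infty}^TL\,dt-c\tau. \tag{4.7}$$

On $[t',T]$ we apply (4.4) to $[\hat y,\hat u]$. We combine it with (2.5) and the identity

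$$\sum_{k=0}^m\pi_k|u^k-\hat u|_U^2+|\hat u-\bar u|_U^2=\sum_{k=0}^m\pi_k|u^k-\bar u|_U^2.$$

This gives

$$\int_{t'}^TL\,dt\ge\int_{t'}^T\ell(t,\bar y,\bar u)\,dt+(q,\hat y(t')-\bar y(t'))_H+\frac a2\int_{t'}^TD\,dt. \tag{4.8}$$

For $t<t'$ put $\phi(t)=-\frac12|\bar y(t)|_H^2+\mathsf h(B^*p(t))$. For all $y\in H$ and $u\in K$,

$$\ell(t,y,u)\ge\phi(t)+(g(t),y)_H-(B^*p(t),u)_U+\frac a2|u-\bar u(t)|_U^2, \tag{4.9}$$

with equality at $[\bar y(t),\bar u(t)]$. Along a solution of the state equation,

$$(g,y)_H-(B^*p,u)_U=-\frac d{dt}(p,y)_H.$$

Insert $[y^k,u^k]$ in (4.9), multiply by $\pi_k$, sum and integrate. Since $[\hat y,\hat u]$ solves the state equation and vanishes at $-\infty$,

$$\int_{-\infty}^{t'}L\,dt\ge\int_{-\infty}^{t'}w\phi\,dt-(q,\hat y(t'))_H+\frac a2\int_{-\infty}^{t'}D\,dt. \tag{4.10}$$

The case of equality in (4.9) gives

$$\int_0^{t'}\ell(t,\bar y,\bar u)\,dt=\int_0^{t'}\phi\,dt-(q,\bar y(t'))_H. \tag{4.11}$$

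When we combine (4.7), (4.8), (4.10) and (4.11), the terms containing $q$ cancel:

$$\bar J_\tau\ge\bar J+\frac a2E(\bar u_\tau,\bar u)+\int_{-\infty}^{t'}(w-\mathbf 1_{\{t>0\}})\,\phi\,dt-c\tau. \tag{4.12}$$

By Proposition 4.2, $\bar u$ is bounded near $0$, so (1.4) gives $|\bar y(t)|_H^2\le c|t|$ there. Together with the Lipschitz continuity of $p$, this shows that $|\phi(t)-\phi(0)|\le c|t|$ near $0$. Moreover, $\phi$ is bounded on $]-\infty,0]$ and integrable on $]0,t'[$. Extend $\phi$ by zero beyond $t'$ and put $Z(x)=\int_0^x\phi\,dt$. Then

$$|Z(x)-\phi(0)x|\le cx^2\qquad\forall x\in\mathbb R.$$

By (2.3), $w$ is the distribution function of $X=T-X_m$, so the integral in (4.12) equals $-\mathbb E\,Z(X)$. This is $O(\tau)$, because $\mathbb EX=0$ and $\mathbb EX^2=T\tau$. □

**Theorem 4.4** *In the variational case, let $A$ be symmetric, let $\psi(0)=0$, and let the state cost be $\frac12|y-y_d(t)|_H^2$ with (4.1). If (I), (S), (N) hold, then*

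$$\|\bar u-\bar u_\tau\|\le c\,\tau^{1/2},\qquad|\bar J-\bar J_\tau|\le c\,\tau.$$

**Proof** Propositions 4.1 and 4.3 give the second estimate and $E(\bar u_\tau,\bar u)\le c\tau$. Apply Proposition 2.3. □

**Remark** The optimal values converge with the full order of the scheme. We do not claim that the exponent $1/2$ for the controls is optimal under these assumptions.

## 5 Examples

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Put $Q=\,]0,T[\,\times\Omega$ and $\Sigma=\,]0,T[\,\times\Gamma$. We minimize

$$\frac12\int_Q(y-y_d)^2\,dx\,dt+\frac a2\int_\Sigma u^2\,d\Gamma\,dt \tag{5.1}$$

subject to

$$y_t-\Delta y+c_0y=0\ \text{ in }Q,\qquad\partial_\nu y+\sigma y=u\ \text{ on }\Sigma,\qquad y(0)=0, \tag{5.2}$$

$$y_a\le y\le y_b\ \text{ in }Q,\qquad u_a\le u\le u_b\ \text{ on }\Sigma. \tag{5.3}$$

The constants $c_0,\sigma\ge0$ are not both zero. The state bounds are finite constants with $y_a<0<y_b$. The control bounds are constants with $-\infty\le u_a\le0\le u_b\le\infty$.

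We take $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $U=L^2(\Gamma)$, and $B^*$ is the trace operator. The target is assumed to be bounded and to satisfy (4.1). The set $C$ has empty interior in $H$, and square integrable controls can produce unbounded states. We write $|\cdot|_\infty$ for essential supremum norms and put $b=\min\{-y_a,y_b\}$.

We shall use a feedback that switches the control off near the state bounds. Let $r_1\le r_2$ and $\eta>0$ satisfy $r_1-\eta\le0\le r_2+\eta$. With $\chi(r)=\min\{1,(1-r)^+\}$, set

$$F(v,r)=v^+\chi\Big(\frac{r-r_2}\eta\Big)-v^-\chi\Big(\frac{r_1-r}\eta\Big).$$

The value $F(v,r)$ lies between $0$ and $v$, is nonincreasing in $r$, and equals $v$ for $r\in[r_1,r_2]$. For given $v^k\in U$, the monotone elliptic problems

$$\frac{z^k-z^{k-1}}\tau+Az^k=BF(v^k,z^k),\qquad z^0=0, \tag{5.4}$$

have unique solutions in $V$. Testing with $(z^k-r_2-\eta)^+$ and $(r_1-\eta-z^k)^+$ shows by induction that

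$$r_1-\eta\le z^k\le r_2+\eta. \tag{5.5}$$

Boundedness of optimal distributed controls under state constraints was proved in [3], [4]. In the present situation it follows from (5.4).

**Proposition 5.1** *For every $\tau$,*

$$|\bar u_\tau|_\infty\le R_0:=\frac Ta\big(\max\{-y_a,y_b\}+|y_d|_\infty\big).$$

**Proof** Let $[y^k,u^k]$ be optimal and let $R_1>R_0$. Let $v^k$ be the truncation of $u^k$ at $\pm R_1$, and put $\delta=|u-v|_{L^1(\Sigma)}$. Solve (5.4) with $[r_1,r_2]=[y_a,y_b]$. Then

$$F(v^k,z^k)-u^k=\big[F(v^k,z^k)-F(v^k,y^k)\big]+(v^k-u^k).$$

Test the equation for $z^k-y^k$ with monotone Lipschitz approximations of $\operatorname{sign}(z^k-y^k)$. The bracket makes a nonpositive contribution, so

$$|z^k-y^k|_{L^1(\Omega)}\le|z^{k-1}-y^{k-1}|_{L^1(\Omega)}+\tau|v^k-u^k|_{L^1(\Gamma)}.$$

Thus $|z^k-y^k|_{L^1(\Omega)}\le\delta$ for all $k$. We also have $|F(v,z)|\le|v|$ and $\frac12(u^2-v^2)\ge R_1|u-v|$. Hence the cost of $[z,F(v,z)]$ is at most

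$$\bar J_\tau+(aR_0+T\eta)\,\delta-aR_1\delta.$$

By (5.5), multiplication by $b/(b+\eta)$ makes this pair admissible, and it changes the cost by $O(\eta)$. Letting $\eta\to0$ gives $\delta=0$. □

For the space discretization we assume that $\Gamma$ is smooth and $\sigma=0$. Let $V_h\subset V$ be the continuous piecewise linear finite element spaces on quasi-uniform partitions that fit $\Omega$ exactly, as in [17], with $h\le1/2$. Denote by $P_h$, $R_h$ and $A_h$ the $L^2$-projection, the Ritz projection and the discrete elliptic operator. Besides inverse inequalities, we use the known estimates

$$|P_hy|_\infty\le c|y|_\infty,\qquad|A_he^{-tA_h}\varphi_h|_\infty\le ct^{-1}|\varphi_h|_\infty\quad(t>0,\ \varphi_h\in V_h), \tag{5.6}$$

$$|y-R_hy|_\infty\le ch|\ln h|\,|y|_{W^{1,\infty}(\Omega)}; \tag{5.7}$$

see [17] and [16], respectively.

Let $U_h$ consist of the piecewise constants on a shape-regular partition of $\Gamma$ of size $h$, and let $\Pi_h$ be the $L^2$-projection onto $U_h$. Problem $(P_{h,\tau})$ is the Galerkin version of $(P_\tau)$ with

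$$y^k\in C\cap V_h,\qquad u^k\in K_0\cap U_h,\qquad K_0=\{u\in K:\ |u|_\infty\le R_0\}.$$

As in [4], the discrete problem thus contains a control bound that does not change the continuous solution.

**Theorem 5.2** *For problem (5.1)–(5.3) on a Lipschitz domain, with the data specified above,*

$$\|\bar u-\bar u_\tau\|\le c\,\tau^{1/2}. \tag{5.8}$$

*If $\Gamma$ is smooth and $\sigma=0$, the optimal control of $(P_{h,\tau})$ satisfies*

$$\|\bar u-\bar u_{h,\tau}\|\le c\,\big(\tau^{1/2}+h^{1/2}|\ln h|^{3/2}\big). \tag{5.9}$$

*No relation between $h$ and $\tau$ is required.*

**Proof** *a) Time discretization.* The maximum principle gives (I). The kernel of $e^{-tA}$ is dominated by the Neumann heat kernel, so by [5]

$$0\le G_t(x,x')\le ct^{-d/2}e^{-|x-x'|^2/(ct)},\qquad0<t\le1. \tag{5.10}$$

Thus $e^{-tA}$ maps $L^2(\Omega)$ boundedly into $L^\infty(\Omega)$, which gives (S).

Integration of (5.10) over $\Gamma$ gives $|e^{-tA}Bv|_\infty\le ct^{-1/2}|v|_\infty$. Controls with values in $K_0$ therefore produce states with $|y(t)|_\infty\le cR_0\sqrt t$ for small $t$. So (N) holds for the problem with $K$ replaced by $K_0$, and Theorem 4.4 applies to it.

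By Proposition 5.1, its discrete solution is $\bar u_\tau$. Its optimal value $\bar J_0$ satisfies

$$\bar J\le\bar J_0\le\bar J_\tau+c\tau\le\bar J+c'\tau,$$

where the last step is Proposition 4.1 for the original problem. Hence $\bar J_0=\bar J$, and its optimal control is $\bar u$. This proves (5.8).

*b) A maximum norm estimate.* Let $S_\tau$ and $S_{h,\tau}$ be the two discrete solution operators. We claim that

$$|S_\tau u-S_{h,\tau}\Pi_hu|_\infty\le\varepsilon_h:=ch|\ln h|^3\qquad\text{if }|u|_\infty\le R_0. \tag{5.11}$$

Since $(I+\tau A)^{-j}=\int_0^\infty\gamma_je^{-tA}\,dt$, the state $y=S_\tau u$ has the form

$$y^k=\int_0^\infty e^{-tA}Bv_k(t)\,dt,\qquad v_k=\tau\sum_{j=1}^k\gamma_j\,u^{k-j+1},\qquad|v_k|_\infty\le R_0. \tag{5.12}$$

On a smooth domain, $\sqrt t\,|\nabla G_t|$ also satisfies the upper bound in (5.10), in either variable [7]. For $|v|_\infty\le1$ and $t\le1$, it follows that

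$$|e^{-tA}Bv|_{W^{1,\infty}}\le ct^{-1},\qquad|e^{-tA}Bv|_V\le ct^{-3/4},$$

$$|e^{-tA}B(v-\Pi_hv)|_\infty\le c\min\{t^{-1/2},ht^{-1}\}.$$

The second bound interpolates the first with the bound $ct^{-1/2}$ in $W^{1,1}(\Omega)$. The third uses the $L^1$ Poincaré inequality on the boundary cells. For $t\ge1$ the same bounds hold with the powers of $t$ replaced by $e^{-c_0t}$.

The third bound and (5.12) give $|S_\tau(u-\Pi_hu)|_\infty\le ch|\ln h|$. It therefore suffices to prove (5.11) for $u=\Pi_hu$.

Split the integral (5.12) at $t=h^{2d+4}$. The part over larger times has $W^{1,\infty}$-norm at most $c|\ln h|$. The other part has norm at most $ch^{1+d/2}$ in both $V$ and $L^\infty(\Omega)$. Apply (5.7) to the first part. For the second, use the $V$-stability of $R_h$ and an inverse inequality. This yields

$$|y^k-R_hy^k|_\infty\le ch|\ln h|^2. \tag{5.13}$$

The difference $\zeta^k=P_hy^k-(S_{h,\tau}u)^k$ solves

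$$\frac{\zeta^k-\zeta^{k-1}}\tau+A_h\zeta^k=A_hP_h(y^k-R_hy^k),\qquad\zeta^0=0.$$

By (5.6) and inverse inequalities, $A_he^{-tA_h}$ has maximum norm at most $c\min\{t^{-1},h^{-2-d/2}e^{-c_0t}\}$. The integral of this bound over $]0,\infty[$ is $O(|\ln h|)$. Representing $\zeta^k$ as in (5.12) gives $|\zeta^k|_\infty\le ch|\ln h|^3$. Finally, $|y^k-P_hy^k|_\infty\le c|y^k-R_hy^k|_\infty$ by (5.6). This proves (5.11).

*c) Space discretization.* Put $\theta=b/(b+\varepsilon_h)$. By (5.11), the control $\theta\Pi_h\bar u_\tau$ is admissible for $(P_{h,\tau})$, and its cost is at most $\bar J_\tau+c\varepsilon_h$. Again by (5.11), $\theta\bar u_{h,\tau}$ is admissible for $(P_\tau)$, and its cost exceeds the optimal value of $(P_{h,\tau})$ by at most $c\varepsilon_h$. Strong convexity gives

$$\frac a2\|\theta\bar u_{h,\tau}-\bar u_\tau\|^2\le c\,\varepsilon_h.$$

Since $1-\theta\le\varepsilon_h/b$, this and (5.8) imply (5.9). □

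The logarithmic dependence in Theorem 3.1 also covers a bound that is active from the start. In that case no trajectory is strictly feasible, even in the maximum norm.

**Proposition 5.3** *In (5.1)–(5.3), let $y_a=0<y_b$, and let $y_d\in L^2(\Omega)$ be independent of time. Then, for small $\tau$,*

$$\|\bar u-\bar u_\tau\|\le c\,(\tau|\ln\tau|)^{1/4}.$$

**Proof** Let a superscript $\eta$ refer to the lower state bound $-\eta$, where $0<\eta\le y_b/2$. For this problem, (3.1) holds with $\rho=\eta/y_b$ and with $\Lambda$ independent of $\eta$.

Let $[y^k,u^k]$ be its discrete optimal pair. Solve (5.4) with $v=u$ and $[r_1,r_2]=[\eta,y_b-\eta]$. By (5.5), $[z,F(u,z)]$ is admissible for the original discrete problem. Where $z^k>y^k+2\eta$ we have $F(u^k,z^k)\le u^k$, and where $z^k<y^k-2\eta$ the reverse inequality holds. Testing with $(z^k-y^k-2\eta)^+$ and $(y^k-z^k-2\eta)^+$ therefore gives $|z^k-y^k|\le2\eta$.

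Since $|F(u,z)|\le|u|$, we conclude that $\bar J_\tau\le\bar J_\tau^\eta+c\eta$. Hence $\|\bar u_\tau-\bar u_\tau^\eta\|^2\le c\eta$. The same tests for the monotone parabolic equation $z'+Az=BF(\bar u^\eta,z)$ give $\|\bar u-\bar u^\eta\|^2\le c\eta$. Apply Theorem 3.1 with $\eta=\tau$. □

**Remark** Theorem 4.4 also applies to the pointwise gradient constraint $|\nabla y|\le y_b$. Let $\Omega$ be smooth and convex, with homogeneous Neumann conditions and $c_0>0$. Let the control act on a subdomain, with $K$ bounded in $L^\infty$. For the free flow, $|\nabla y|^2$ is a subsolution with nonpositive normal derivative, which gives (I). The gradient bound for $G_t$ gives (S). It also gives $|\nabla y(t)|_\infty\le c\sqrt t$ for controlled states, and hence (N).

**Remark** Theorem 3.1 covers Dirichlet boundary controls, which are outside the setting of [18], and point controls. For the Dirichlet Laplacian on a smooth domain, take $H=D(A^N)^*$ with $N$ so large that $B:U\to H$ is bounded. Then (1.4) holds. Let $C=\{y_a\le y\le y_b\}$, where $-y_a$ and $y_b$ are measurable functions of $x$ with values in $[b_1,b_2]\subset\,]0,\infty[$. Let $\Theta$ be a time-independent $L^2$ tracking term, extended by $+\infty$. The maximum principle gives (3.1) with $\rho=b_1/b_2$. The order $(\tau|\ln\tau|)^{1/4}$ follows in every dimension and for every closed convex $K$ containing $0$.
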